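\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,pifont,cite}
\usepackage{hyperref}

\newcommand{\parabf}[1]{\smallskip\noindent\textbf{#1}.}
\newcommand{\cmark}{\ding{51}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Op}{\mathbb{O}}
\newcommand{\Wp}{\mathbb{W}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\slice}[1]{\big\langle #1\big\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Bayes Security Beyond Exact Guessing:\\ A Sharp Miracle Theorem for Metric Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayes security $\beta^*$ of a mechanism is the smallest ratio, over all priors, between an adversary's error probabilities after and before seeing the output. Chatzikokolakis, Cherubin, Palamidessi and Troncoso proved that a uniform prior on two secrets attains it. They asked which loss functions, besides the 0-1 loss, admit similar bounds.

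We answer this question for adversaries whose loss is the distance between guess and secret. We show that
i)~for every metric and every prior, the ratio of the risks is at least $\frac89\beta^*$ when $\beta^*\le\frac34$, and at least $1/(3-2\beta^*)$ when $\beta^*\ge\frac34$;
ii)~this bound is the best possible at every value of $\beta^*$;
and iii)~the minimum is exactly $\beta^*$, attained on the same two secrets, for every normed space and for every metric of negative type. The latter class includes the Euclidean, Hamming and tree distances, as well as the 0-1 loss of the original theorem.
Beyond metrics, we give a necessary and sufficient condition for such a bound to hold.
\end{abstract}

\section{Introduction}\label{sec:intro}

A security metric is useful to the extent that it covers the attacks a system will face. The designer rarely knows what the adversary believes about the secret, or what the adversary would count as a success. One would therefore like a single number whose guarantee holds across priors and across adversarial goals.

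\parabf{Exact guessing}
Cherubin~\cite{cherubin} proposed to divide the error probability of an optimal adversary who sees the output by that of one who does not. The main theorem of Chatzikokolakis, Cherubin, Palamidessi and Troncoso~\cite[Thm.~1]{ccpt} says that this ratio is smallest at a prior that is uniform on two secrets. The minimum, called Bayes security and written $\beta^*$, can thus be computed by comparing secrets in pairs, and it is valid for all priors.

Their theorem covers one goal: naming the secret exactly. For gain functions, the ``miracle'' theorem of Alvim et al.~\cite{alvim} shows that the worst-case leakage for this goal bounds the leakage for every non-negative gain. The authors of~\cite[Sec.~V-E]{ccpt} point out that the analogue for loss functions is false, and they leave open the problem of finding families of losses for which it can be recovered.

\parabf{Approximate guessing}
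In many attacks a close guess does nearly as much harm as a correct one. Location privacy is measured by the expected distance between the true and the inferred position~\cite{shokri}, and a reconstructed training record is judged by its distance from the original~\cite{balle}.

The known bounds do not determine what $\beta^*$ guarantees here. Le Cam's two-point argument~\cite{lecam} bounds the ratio of expected distances by $\beta^*/2$, so it concedes half of the error even for a mechanism that leaks nothing. The Doeblin coefficient bounds the ratio for all losses~\cite{issa,makur}, but it can vanish while $\beta^*$ is close to $1$. The total variation bound of Kulynych et al.~\cite{kulynych} is additive, and it is vacuous against an adversary whose prior is already accurate.

\parabf{Contributions}
We determine the guarantee exactly.

\begin{itemize}[leftmargin=*]
\item[\cmark] We find the optimal lower bound on the risk ratio, in terms of $\beta^*$, over all metric losses and all priors. The two-secret prior of~\cite{ccpt} is within a factor $9/8$ of the worst prior for all metrics at once, and $9/8$ cannot be improved (Theorem~\ref{thm:metric}).

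\item[\cmark] We prove that this prior is exactly the worst one for all metrics of negative type and all normed spaces (Theorem~\ref{thm:exact}). The main theorem of~\cite{ccpt} is the case of the discrete metric.

\item[\cmark] For negative type, we replace the worst pair of secrets by an average over pairs (Theorem~\ref{thm:average}). This strengthens the bound of~\cite{ccpt} for the 0-1 loss itself.

\item[\cmark] Among losses that give each secret a perfect guess, we characterize those that obey a bound proportional to $\beta^*$ (Theorem~\ref{thm:char}). We deduce a two-secret theorem for a family of set-valued guesses.
\end{itemize}

\noindent
Sections~\ref{sec:composition}--\ref{sec:cases} treat composition, earlier bounds, and examples. The appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Let $\Sp$ be a finite set of at least two secrets and $\Op$ a finite set of outputs. A \emph{channel} $\Ch$ is a stochastic matrix, where $\Ch_{s,o}$ is the probability of output $o$ on secret $s$. A \emph{prior} $\pi$ is a distribution on $\Sp$, and $\pi^{st}$ denotes the uniform prior on two distinct secrets $s,t$. We write $x_+=\max\{x,0\}$.

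\parabf{Adversarial goal}
The adversary picks a guess from a set $\Wp$, possibly infinite, and pays a loss $\ell(w,s)\in[0,\infty)$. A \emph{strategy} assigns a guess $w_o$ to each output. Its expected loss is
\begin{equation}\label{eq:L}
L=\sum_{o}\sum_{s}\pi_s\,\Ch_{s,o}\,\ell(w_o,s).
\end{equation}
The \emph{posterior risk} $R_\ell(\pi,\Ch)$ is the infimum of $L$ over strategies. The \emph{prior risk} is $R_\ell(\pi)=\inf_w\sum_s\pi_s\ell(w,s)$. As in~\cite{ccpt}, we compare them multiplicatively:
\[
\beta_\ell(\pi,\Ch)=\frac{R_\ell(\pi,\Ch)}{R_\ell(\pi)},
\qquad
\beta^*_\ell(\Ch)=\inf_\pi\beta_\ell(\pi,\Ch).
\]
Throughout, we only consider priors with $R_\ell(\pi)>0$.

\parabf{Bayes security}
The \emph{overlap} of two secrets is
\[
\omega_{st}=\sum_o\min\{\Ch_{s,o},\Ch_{t,o}\},
\]
which is one minus the total variation distance between their rows. In particular $\omega_{ss}=1$. We define
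\[
\beta^*(\Ch)=\min_{s\ne t}\omega_{st},
\]
so that $1-\beta^*(\Ch)$ is Dobrushin's coefficient~\cite{dobrushin}. We let $\pi^*$ be the uniform prior on a pair attaining this minimum. In this notation, \cite[Thms.~1 and~2]{ccpt} state that
\begin{equation}\label{eq:source}
\beta^*_\ell(\Ch)=\beta_\ell(\pi^*,\Ch)=\beta^*(\Ch)
\end{equation}
when $\Wp=\Sp$ and $\ell(w,s)=\ind{w\ne s}$. Our proofs do not use this result.

\parabf{Metric losses}
A \emph{metric loss} is a metric $d$ on a set $\Wp\supseteq\Sp$, used as the loss. For $x,y\ge0$, the triangle inequality gives
\[
\inf_w\big(x\,d(w,s)+y\,d(w,t)\big)=\min\{x,y\}\,d(s,t).
\]
Hence every metric loss satisfies
\begin{equation}\label{eq:two}
\beta_d(\pi^{st},\Ch)=\omega_{st}.
\end{equation}
The question is whether some other prior gives a smaller ratio than $\pi^*$, and by how much.

A symmetric function $d:\Wp\times\Wp\to[0,\infty)$ has \emph{negative type} if $\sum_{u,v}c_uc_v\,d(u,v)\le0$ for every finitely supported real vector $c$ with $\sum_uc_u=0$. The 0-1 loss has this property, since the sum equals $-\sum_uc_u^2$. Other standard examples are the $L_1$ and Hamming distances, tree metrics, the great-circle distance, and $\|u-v\|_2^p$ for $0<p\le2$~\cite{schoenberg,deza}. The property passes to subsets of $\Wp$.

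\section{Bayes security for metric losses}\label{sec:main}

The guarantee that Bayes security gives against an unknown metric is described by the continuous increasing function
\[
\varphi(\beta)=
\begin{cases}
\dfrac{8\beta}{9}, & 0\le\beta\le\frac34,\\[2ex]
\dfrac{1}{3-2\beta}, & \frac34\le\beta\le1.
\end{cases}
\]
Since $\beta(3-2\beta)\le\frac98$, we have $\varphi(\beta)\ge\frac89\beta$ on all of $[0,1]$.

\begin{theorem}\label{thm:metric}
\leavevmode
\begin{enumerate}
\item For every metric loss $d$ and every channel $\Ch$,
\[
\varphi\big(\beta^*(\Ch)\big)\le\beta^*_d(\Ch)\le\beta_d(\pi^*,\Ch)=\beta^*(\Ch).
\]
\item For every $\beta\in[0,1]$ and $\delta>0$, there are a metric $d$ on a finite set $\Wp=\Sp$ and a channel $\Ch$ with $\beta^*(\Ch)=\beta$ and $\beta^*_d(\Ch)\le\varphi(\beta)+\delta$.
\end{enumerate}
\end{theorem}

We outline the ideas here; the proof is in Appendix~\ref{app:metric}.

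The function $\varphi$ comes from the following example. Take $n$ equally likely secrets at mutual distance $2$. For each set of $k$ of them, add a point at distance $1$ from its members and at distance $3$ from the others. The channel outputs a random $k$-set containing the secret, so the adversary can always guess at distance $1$. Without the output, the best expected distance is $\min\{2-2/n,\,3-2k/n\}$. The overlaps are $(k-1)/(n-1)$. Already for $n=5$ and $k=4$ we get $\beta^*=\frac34$ and a ratio of at most $\frac57$, so \eqref{eq:source} fails for a metric on ten points.

For the lower bound, we cut each column of the channel into level sets, which turns outputs into subsets of $\Sp$. We then look at the space from one secret $t$ and subtract a radius $\rho_t$ from all distances to $t$. The triangle inequality gives two estimates, one from the secrets outside the subset and one from those inside. For a suitable $\rho_t$, a weighted average of the two exceeds the required bound by a square. Averaging over $t$ finishes the proof.

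\parabf{When two secrets are exactly the worst case}
For many distances used in applications, no factor is lost.

\begin{theorem}\label{thm:exact}
Let $d$ be a metric loss, and suppose that either
\begin{enumerate}
\item $d$ has negative type, or
\item $\Wp$ is a real normed vector space and $d(w,s)=\|w-s\|$.
\end{enumerate}
Then, for every channel $\Ch$,
\[
\min_\pi\beta_d(\pi,\Ch)=\beta_d(\pi^*,\Ch)=\beta^*(\Ch).
\]
\end{theorem}

In the first case the guesses may be restricted to any set containing the secrets, such as a list of addresses in the plane. In the second case they may not: every finite metric space, including the example above, embeds isometrically in a normed space.

The second case is proved by extrapolation. From any strategy we construct a guess that ignores the output and whose expected loss is at most $1/\beta^*$ times as large. The first case follows from a stronger inequality, which does not need the triangle inequality.

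\begin{theorem}\label{thm:average}
Let $\Sp\subseteq\Wp$, and let $d:\Wp\times\Wp\to[0,\infty)$ be symmetric. Suppose that, for each $w\in\Wp$, the matrix of $d$ on $\Sp\cup\{w\}$ has at most one positive eigenvalue, counted with multiplicity. This holds whenever $d$ has negative type. Then, for every prior and channel,
\[
\beta_d(\pi,\Ch)\ \ge\
\frac{\sum_{s,t}\pi_s\pi_t\,d(s,t)\,\omega_{st}}{\sum_{s,t}\pi_s\pi_t\,d(s,t)}
\ \ge\ \beta^*(\Ch).
\]
\end{theorem}

\parabf{Discussion}
The prior $\pi^*$ depends only on the channel. An analyst who has computed $\beta^*$ has therefore also computed the worst-case ratio for every loss in Theorem~\ref{thm:exact}, and knows it within a factor $9/8$ for every other metric loss. None of these bounds depends on the dimension or on the number of secrets.

For the 0-1 loss, Theorem~\ref{thm:average} bounds the ratio by the mean overlap of two independent secrets, conditioned on their being different. This can be much larger than $\beta^*$. Suppose a channel only reveals whether the secret equals one given value. Then $\beta^*=0$. Under the uniform prior on $n$ secrets, Theorem~\ref{thm:average} gives $(n-2)/n$, and the true ratio is $(n-2)/(n-1)$.

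\parabf{Beyond metrics}
The next result says when a loss, metric or not, obeys a bound proportional to $\beta^*$. Roughly, it must be possible to charge the prior risk to pairs of secrets without overcharging any subset.

\begin{theorem}\label{thm:char}
Suppose that each secret $s$ has a guess $w$ with $\ell(w,s)=0$. Fix a prior $\pi$ and $\kappa>0$. The following are equivalent.
\begin{enumerate}
\item $\beta_\ell(\pi,\Ch)\ge\kappa\,\beta^*(\Ch)$ for every channel $\Ch$ on $\Sp$.
\item There are weights $\mu_e\ge0$ on the two-element subsets $e$ of $\Sp$ such that $\sum_e\mu_e\ge\kappa R_\ell(\pi)$ and, for all $A\subseteq\Sp$,
\begin{equation}\label{eq:charge}
\sum_{e\subseteq A}\mu_e\ \le\ \inf_w\sum_{s\in A}\pi_s\,\ell(w,s).
\end{equation}
\end{enumerate}
\end{theorem}

As an application, let $G$ be a graph on $\Sp$ whose edges join the secrets that no single guess can cover. The guesses are the independent sets of $G$, and the loss is $\ell_G(w,s)=\ind{s\notin w}$. The complete graph gives the risks of the 0-1 loss.

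\begin{corollary}\label{cor:perfect}
If $G$ is a perfect graph with at least one edge, then for every channel $\Ch$,
\[
\beta^*_{\ell_G}(\Ch)=\min_{\{s,t\}\in E(G)}\omega_{st},
\]
and this value is attained by the uniform prior on an edge. If $G$ is an odd cycle of length at least $5$, then some channel has $\beta^*_{\ell_G}(\Ch)<\beta^*(\Ch)$.
\end{corollary}

For example, guessing a real-valued secret to within a tolerance $r$ corresponds to joining $s$ and $t$ when $|s-t|>2r$. This is a comparability graph, and hence perfect.

\section{Metric losses under composition}\label{sec:composition}

Write $\Ch^1\|\Ch^2$ for the channel that runs $\Ch^1$ and $\Ch^2$ independently on one secret, and $\Ch^1\Ch^2$ for the channel that feeds the output of $\Ch^1$ to $\Ch^2$. By~\cite[Thms.~3 and~4]{ccpt},
\begin{align*}
\beta^*(\Ch^1\|\Ch^2)&\ge\beta^*(\Ch^1)\,\beta^*(\Ch^2),\\
\beta^*(\Ch^1\Ch^2)&\ge\max\{\beta^*(\Ch^1),\beta^*(\Ch^2)\}.
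\end{align*}
Since $\varphi$ is increasing, Theorems~\ref{thm:metric} and~\ref{thm:exact} give the following.

\begin{corollary}
For every metric loss $d$,
\begin{align*}
\beta^*_d(\Ch^1\|\cdots\|\Ch^k)&\ge\varphi\Big(\prod_{i=1}^k\beta^*(\Ch^i)\Big),\\
\beta^*_d(\Ch^1\Ch^2)&\ge\varphi\big(\max\{\beta^*(\Ch^1),\beta^*(\Ch^2)\}\big).
\end{align*}
For the losses of Theorem~\ref{thm:exact}, both bounds hold with $\varphi$ replaced by the identity.
\end{corollary}

In particular, the factor $8/9$ is paid at most once, however many mechanisms are composed.

\section{Relation with other notions}\label{sec:other}

\subsection{Le Cam's method}

Let $g_s$ be the expected distance achieved by a strategy when the secret is $s$. The two-point argument~\cite{lecam} gives $g_s+g_t\ge\omega_{st}\,d(s,t)$. Averaging over independent $s,t\sim\pi$ yields $\beta_d\ge\beta^*/2$. This is the best earlier bound we know that depends on $\beta^*$ alone and covers all metrics and priors. At $\beta^*=0.95$ it allows the adversary to remove $52.5\%$ of the prior error. The true worst case is $1/11\approx9.1\%$ for general metrics, and $5\%$ for those of Theorem~\ref{thm:exact}.

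Bounds of Fano type~\cite{duchi,esposito} use different information, namely an information measure of the channel and the prior mass of small balls. They are not comparable with ours.

\subsection{Doeblin coefficient and cost leakage}

The Doeblin coefficient is $\alpha(\Ch)=\sum_o\min_s\Ch_{s,o}$; see~\cite{makur}. Replacing each entry in~\eqref{eq:L} by the minimum of its column shows that $\beta_\ell\ge\alpha$ for every loss. The quantity $-\log\alpha$ is the maximal cost leakage of Issa et al.~\cite{issa}, and Saeidian et al.~\cite{saeidian} study a pointwise counterpart.

We always have $\alpha\le\beta^*$, and the gap can be nearly $1$. Consider the channel on $n\ge3$ secrets that outputs a uniformly random secret \emph{other than} the true one. It has $\alpha=0$ and $\beta^*=(n-2)/(n-1)$. For the loss $\ind{w=s}$ the risk ratio is $0$, so no positive bound in terms of $\beta^*$ covers all losses. For metric losses, Theorem~\ref{thm:metric} bounds the ratio below by $(n-1)/(n+1)$ once $n\ge5$.

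\subsection{Strong data processing}

The $\chi^2$ and Kullback--Leibler contraction coefficients of a channel are at most $1-\beta^*$~\cite{cohen,pw}. This implies $\beta_\ell\ge\beta^*$ for the logarithmic loss, and for the squared Euclidean loss with unrestricted guesses. The latter case of the bound $\beta_d\ge\beta^*$ in Theorem~\ref{thm:average} is therefore known. That argument relies on the optimal guess being the posterior mean, which is no longer true for unsquared distances or restricted guesses.

\subsection{Reconstruction bounds from differential privacy}

Balle et al.~\cite{balle} and Kulynych et al.~\cite{kulynych} bound the success probability of reconstruction in terms of a prior baseline and a differential privacy guarantee. When only $\beta^*$ is known, the bound of~\cite{kulynych} for a loss with values in $[0,M]$ reads
\[
R_\ell(\pi,\Ch)\ge R_\ell(\pi)-(1-\beta^*)M.
\]
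It requires no structure on the loss, and it improves when the full trade-off curve of the mechanism is available. In the form above, it is vacuous once $R_\ell(\pi)\le(1-\beta^*)M$. Our bounds are multiplicative, so they remain informative for arbitrarily concentrated priors.

\section{Case studies}\label{sec:cases}

\subsection{Gaussian mechanism}

Let $\Sp\subset\mathbb{R}^m$ have Euclidean diameter $\Delta$, and add noise $\mathcal{N}(0,\sigma^2I)$ to the secret. Appendix~\ref{app:slice} explains why Theorems~\ref{thm:metric} and~\ref{thm:average} apply to continuous outputs. The overlaps are $2\Phi(-\|s-t\|_2/(2\sigma))$, where $\Phi$ is the standard normal distribution function. Hence, for every prior and every metric loss of negative type,
\[
R_d(\pi,\Ch)\ \ge\ 2\Phi\Big(-\frac{\Delta}{2\sigma}\Big)\,R_d(\pi),
\]
with equality at $\pi^*$. The loss need not be related to the geometry of the noise. For $\sigma=2\Delta$ the factor is about $0.80$, and Theorem~\ref{thm:metric} gives about $0.72$ for arbitrary metrics.

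\subsection{Locally private mechanisms}

A channel is $\varepsilon$-locally differentially private if $\Ch_{s,o}\le e^\varepsilon\Ch_{t,o}$ for all $s,t,o$. Such a channel has $\beta^*\ge2/(1+e^\varepsilon)$~\cite[Thm.~5]{ccpt}. For each loss of Theorem~\ref{thm:exact} and each prior, we obtain
\[
R_d(\pi,\Ch)\ \ge\ \frac{2}{1+e^\varepsilon}\,R_d(\pi).
\]
The constant is optimal for each such loss: by~\eqref{eq:two}, binary randomized response on any non-constant predicate of the secret attains it. The estimate $\alpha\ge e^{-\varepsilon}$ gives only $e^{-\varepsilon}$.

\section{Discussion and conclusions}

Bayes security was defined for an adversary who must name the secret. We have shown that the same number controls every adversary who tries to come close to the secret in some metric. It does so exactly for negative type and for norms, and through the optimal function $\varphi$ in general. An existing evaluation of $\beta^*$ thus yields a reconstruction guarantee with no further analysis of the mechanism.

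\parabf{Further extensions}
The criterion of Theorem~\ref{thm:char} is a linear program of exponential size for each prior. We do not have a geometric description of all metrics that satisfy~\eqref{eq:source}, or of all graphs for which the formula of Corollary~\ref{cor:perfect} holds. The optimal bound for powers of a general metric is also left open.

\begin{thebibliography}{99}

\bibitem{alvim}
M.~S. Alvim, K.~Chatzikokolakis, C.~Palamidessi, and G.~Smith.
Measuring information leakage using generalized gain functions.
In \emph{IEEE CSF}, 2012.

\bibitem{balle}
B.~Balle, G.~Cherubin, and J.~Hayes.
Reconstructing training data with informed adversaries.
In \emph{IEEE S\&P}, 2022.

\bibitem{branden}
P.~Br\"and\'en and J.~Huh.
Lorentzian polynomials.
\emph{Ann. of Math.}, 192, 2020.

\bibitem{ccpt}
K.~Chatzikokolakis, G.~Cherubin, C.~Palamidessi, and C.~Troncoso.
Bayes security: A not so average metric.
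In \emph{IEEE CSF}, 2023. arXiv:2011.03396.

\bibitem{cherubin}
G.~Cherubin.
Bayes, not na\"ive: Security bounds on website fingerprinting defenses.
\emph{PoPETs}, 2017.

\bibitem{choe}
Y.-B. Choe, J.~G. Oxley, A.~D. Sokal, and D.~G. Wagner.
Homogeneous multivariate polynomials with the half-plane property.
\emph{Adv. Appl. Math.}, 32, 2004.

\bibitem{chvatal}
V.~Chv\'atal.
On certain polytopes associated with graphs.
\emph{J. Combin. Theory Ser. B}, 18, 1975.

\bibitem{cohen}
J.~E. Cohen, Y.~Iwasa, G.~Rautu, M.~B. Ruskai, E.~Seneta, and G.~Zbaganu.
Relative entropy under mappings by stochastic matrices.
\emph{Linear Algebra Appl.}, 179, 1993.

\bibitem{deza}
M.~Deza and M.~Laurent.
\emph{Geometry of Cuts and Metrics}.
Springer, 1997.

\bibitem{dobrushin}
R.~L. Dobrushin.
Central limit theorem for nonstationary Markov chains.~I.
\emph{Theory Probab. Appl.}, 1, 1956.

\bibitem{duchi}
J.~C. Duchi and M.~J. Wainwright.
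Distance-based and continuum Fano inequalities with applications to statistical estimation.
arXiv:1311.2669, 2013.

\bibitem{esposito}
A.~R. Esposito, A.~Vandenbroucque, and M.~Gastpar.
Lower bounds on the Bayesian risk via information measures.
arXiv:2303.12497, 2023.

\bibitem{guha}
S.~Guha and S.~Khuller.
Greedy strikes back: Improved facility location algorithms.
\emph{J. Algorithms}, 31, 1999.

\bibitem{issa}
I.~Issa, A.~B. Wagner, and S.~Kamath.
An operational approach to information leakage.
\emph{IEEE Trans. Inf. Theory}, 66, 2020.

\bibitem{kulynych}
B.~Kulynych, J.~F. Gomez, G.~Kaissis, J.~Hayes, B.~Balle, F.~P. Calmon, and J.~L. Raisaro.
Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy.
In \emph{NeurIPS}, 2025. arXiv:2507.06969.

\bibitem{lecam}
L.~Le~Cam.
Convergence of estimates under dimensionality restrictions.
\emph{Ann. Statist.}, 1, 1973.

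\bibitem{makur}
A.~Makur and J.~Singh.
Doeblin coefficients and related measures.
arXiv:2309.08475, 2023.

\bibitem{pw}
Y.~Polyanskiy and Y.~Wu.
Strong data-processing inequalities for channels and Bayesian networks.
arXiv:1508.06025, 2015.

\bibitem{saeidian}
S.~Saeidian, L.~Grosse, P.~Sadeghi, M.~Skoglund, and T.~J. Oechtering.
Information density bounds for privacy.
arXiv:2407.01167, 2024.

\bibitem{schoenberg}
I.~J. Schoenberg.
Metric spaces and positive definite functions.
\emph{Trans. Amer. Math. Soc.}, 44, 1938.

\bibitem{shokri}
R.~Shokri, G.~Theodorakopoulos, J.-Y. Le~Boudec, and J.-P. Hubaux.
Quantifying location privacy.
In \emph{IEEE S\&P}, 2011.

\end{thebibliography}

\appendices

\section{Cutting a channel into level sets}\label{app:slice}

To prove a lower bound, we fix a prior $\pi$, a channel $\Ch$ and a strategy $(w_o)$, and bound the expected loss $L$ in~\eqref{eq:L}. Taking the infimum over strategies then bounds $R_\ell(\pi,\Ch)$. We abbreviate $R=R_\ell(\pi)>0$, and for $A\subseteq\Sp$ and $w\in\Wp$ we put
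\[
F(A,w)=\sum_{s\in A}\pi_s\,\ell(w,s).
\]
Thus $F(\Sp,w)\ge R$ for every $w$.

We use the usual layer-cake decomposition. Let $A_{o,z}=\{s:\Ch_{s,o}>z\}$. For a function $h(A,w)$ that vanishes when $A=\emptyset$, define
\[
\slice{h}=\sum_o\int_0^1h(A_{o,z},w_o)\,dz.
\]
This operation is linear and preserves inequalities.

\begin{lemma}\label{lem:slice}
We have $\slice{F}=L$ and, for all $s,t\in\Sp$,
\begin{gather*}
\slice{\ind{t\in A}}=1,\qquad
\slice{\ind{s,t\in A}}=\omega_{st},\\
\slice{\ind{t\in A,\ s\notin A}}=1-\omega_{st}.
\end{gather*}
\end{lemma}

\begin{proof}
The set of $z$ with $s\in A_{o,z}$ has length $\Ch_{s,o}$. The set of $z$ with $s,t\in A_{o,z}$ has length $\min\{\Ch_{s,o},\Ch_{t,o}\}$. Summing over $o$ gives the first three identities, and the last follows by subtraction.
\end{proof}

For a general output space and a measurable strategy, let $\Ch_{s,o}\in[0,1]$ be the density of the $s$-th output distribution with respect to the sum of all of them. Replace sums over $o$ by integrals against this measure. Lemma~\ref{lem:slice} is unchanged, and so are the proofs of the lower bounds in Theorems~\ref{thm:metric} and~\ref{thm:average}.

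\section{Proof of Theorem~\ref{thm:metric}}\label{app:metric}

\subsection{The bounds}

The upper bound follows from~\eqref{eq:two}. For the lower bound, let $\beta=\beta^*(\Ch)$. If $\beta=1$, all rows are equal and $L\ge R$. Assume $\beta<1$, and set
\begin{align*}
b&=\max\{\beta,\tfrac34\}, & \lambda&=b(3-2b),\\
\gamma&=\frac{4b-3}{2}, & c&=\frac{\gamma}{1-b}.
\end{align*}
Then $\varphi(\beta)=\beta/\lambda$, so we must show that $\lambda L\ge\beta R$. Direct computation gives
\begin{equation}\label{eq:constants}
\begin{gathered}
\lambda-1=(1-b)(2b-1),\qquad 1+2\gamma=2(2b-1),\\
1+c=\frac{2b-1}{2(1-b)}.
\end{gathered}
\end{equation}
We have $\lambda\ge1$ and $c\ge\gamma\ge0$. Moreover,
\begin{equation}\label{eq:cancel}
(1-\beta)\,c=\gamma,
\end{equation}
because either $b=\beta$ or $c=\gamma=0$.

We first prove a numerical inequality.

\begin{lemma}\label{lem:square}
For $f,\rho\ge0$ and $q\in[0,1]$, let
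\begin{align*}
U&=(\lambda-1)f-(1-q)\rho,\\
V&=c\rho+(\lambda-q)f-q\,(f-\rho)_+.
\end{align*}
Then $\max\{U,V\}\ge\gamma\rho$.
\end{lemma}

\begin{proof}
If $f\le\rho$, then $V\ge c\rho\ge\gamma\rho$. If $f>\rho$, then
\begin{align*}
U-\gamma\rho&=(\lambda-1)f-(1+\gamma)\rho+q\rho,\\
V-\gamma\rho&=\lambda f+(c-\gamma)\rho-q(2f-\rho).
\end{align*}
We eliminate $q$ and use~\eqref{eq:constants}:
\begin{align*}
&(2f-\rho)(U-\gamma\rho)+\rho\,(V-\gamma\rho)\\
&\qquad=2(\lambda-1)f^2-(1+2\gamma)f\rho+(1+c)\rho^2\\
&\qquad=(1+c)\big(2(1-b)f-\rho\big)^2\ \ge\ 0.
\end{align*}
Since $2f-\rho>0$ and $\rho\ge0$, the numbers $U-\gamma\rho$ and $V-\gamma\rho$ cannot both be negative.
\end{proof}

For each $t\in\Sp$, choose $\rho_t\ge0$ such that
\begin{equation}\label{eq:rho}
\sum_s\pi_s\big(d(s,t)-\rho_t\big)_+=R+c\rho_t.
\end{equation}
Such a value exists by continuity. At $\rho_t=0$ the left side is at least $R$, because $t$ is a permitted guess. For large $\rho_t$ the left side is $0$ and the right side is positive. Define
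\[
P_t(A)=\sum_{s\in A}\pi_s\big(d(s,t)-\rho_t\big)_+.
\]

\begin{lemma}\label{lem:key}
Let $A\subseteq\Sp$, $w\in\Wp$ and $t\in\Sp$, and put $q=\sum_{s\in A}\pi_s$. Then
\[
F(A,w)+(\lambda-q)\,d(w,t)+P_t(\Sp\setminus A)\ \ge\ R+\gamma\rho_t.
\]
\end{lemma}

\begin{proof}
Call the left side $X$. Put $f=d(w,t)$ and $\rho=\rho_t$, and let $U,V$ be as in Lemma~\ref{lem:square}.

For $s\notin A$ we use
\[
d(w,s)\le f+d(s,t)\le f+\rho+\big(d(s,t)-\rho\big)_+.
\]
This gives
\[
R\le F(\Sp,w)\le F(A,w)+(1-q)(f+\rho)+P_t(\Sp\setminus A),
\]
and therefore $X\ge R+U$.

For $s\in A$ we use $d(s,t)\le d(w,s)+f$, which implies
\[
\big(d(s,t)-\rho\big)_+\le d(w,s)+(f-\rho)_+.
\]
This gives $F(A,w)\ge P_t(A)-q(f-\rho)_+$. By~\eqref{eq:rho} we have $P_t(A)+P_t(\Sp\setminus A)=R+c\rho$, and therefore $X\ge R+V$.

Lemma~\ref{lem:square} now yields $X\ge R+\gamma\rho$.
\end{proof}

Multiply the inequality of Lemma~\ref{lem:key} by $\pi_t$ and sum over $t\in A$. The first two terms contribute $qF(A,w)$ and $(\lambda-q)F(A,w)$, so
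\begin{equation}\label{eq:summed}
\lambda F(A,w)+\sum_{t\in A}\pi_tP_t(\Sp\setminus A)\ \ge\ \sum_{t\in A}\pi_t(R+\gamma\rho_t).
\end{equation}
For each $t$, Lemma~\ref{lem:slice}, \eqref{eq:rho} and~\eqref{eq:cancel} give
\begin{align*}
&\slice{\ind{t\in A}\,P_t(\Sp\setminus A)}\\
&\qquad=\sum_s(1-\omega_{st})\,\pi_s\big(d(s,t)-\rho_t\big)_+\\
&\qquad\le(1-\beta)(R+c\rho_t)=(1-\beta)R+\gamma\rho_t.
\end{align*}
Applying $\langle\cdot\rangle$ to~\eqref{eq:summed}, we obtain
\[
\lambda L+(1-\beta)R+\gamma\sum_t\pi_t\rho_t\ \ge\ R+\gamma\sum_t\pi_t\rho_t.
\]
Hence $\lambda L\ge\beta R$, which proves part~1.

\subsection{Optimality}

We use an incidence metric between elements and sets, of the kind familiar from lower bounds for facility location~\cite{guha}. Fix $\beta\in[0,1]$ and put $b=\max\{\beta,\frac34\}$. For $n\ge2$, let
\[
k=1+\lceil b(n-1)\rceil,\qquad\theta=\beta\,\frac{n-1}{k-1}.
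\]
Then $2\le k\le n$ and $0\le\theta\le1$.

Let $\Sp=\Wp$ consist of the elements $1,\dots,n$ and the $k$-subsets of $\{1,\dots,n\}$. Join each subset to its elements, and let $d$ be the shortest-path metric of this connected bipartite graph. Distinct elements are at distance $2$. A subset is at distance $1$ from its elements and at distance $3$ from all other elements. If $\pi$ is uniform on $1,\dots,n$, then
\[
R_d(\pi)=\min\Big\{2-\frac2n,\ 3-\frac{2k}{n}\Big\}.
\]

Take $\Op=\Sp$. On an element $i$, the channel outputs a uniformly random $k$-subset containing $i$ with probability $\theta$, and outputs $i$ otherwise. On a secret that is a subset, it behaves as on the element $1$. For distinct elements $i,j$,
\[
\omega_{ij}=\theta\binom{n-2}{k-2}\Big/\binom{n-1}{k-1}=\theta\,\frac{k-1}{n-1}=\beta.
\]
The remaining rows are copies of the first, so $\beta^*(\Ch)=\beta$.

The strategy $w_o=o$ has expected loss $\theta$, so $\beta^*_d(\Ch)\le\theta/R_d(\pi)$. As $n\to\infty$, we have $\theta\to\beta/b$ and $R_d(\pi)\to3-2b$. The quotient tends to $\beta/(b(3-2b))=\varphi(\beta)$, which proves part~2. \qed

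\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:average}}\label{app:exact}

We need an inequality of Rayleigh type. Inequalities of this kind are standard for stable and Lorentzian polynomials~\cite{choe,branden}; we include a direct proof of the quadratic case.

\begin{lemma}\label{lem:rayleigh}
Let $B$ be the bilinear form of a symmetric matrix with non-negative entries and at most one positive eigenvalue. For all entrywise non-negative vectors $x,y,u$,
\[
B(x,x)\,B(x+y,u)\ \le\ B(x+y,x+y)\,B(x,u).
\]
\end{lemma}

\begin{proof}
Put $a=B(x,u)$ and $a'=B(y,u)$. If $a'=0$, the claim follows from $B(x,x)\le B(x+y,x+y)$. Assume $a'>0$, and let $v=a'x-ay$, so that $B(v,u)=0$.

We claim that $B(v,v)\le0$. Suppose not, and let $H=\{z:B(v,z)=0\}$. The form $B$ is negative semidefinite on $H$, since otherwise it would be positive definite on a plane. As $u\in H$ and $B(u,u)\ge0$, we get $B(u,u)=0$. The Cauchy--Schwarz inequality for $-B$ on $H$ then gives $B(z,u)=0$ for all $z\in H$. But $H$ and $v$ span the whole space, so $B(\cdot,u)=0$. This contradicts $a'>0$.

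Expanding $B(v,v)\le0$, dropping the term $a^2B(y,y)\ge0$ and dividing by $a'$, we get $a'B(x,x)\le2aB(x,y)$. Hence
\begin{align*}
(a+a')B(x,x)&\le a\big(B(x,x)+2B(x,y)\big)\\
&\le a\,B(x+y,x+y).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
A matrix of negative type is negative semidefinite on a hyperplane, so it has at most one positive eigenvalue.

Let $Q(A)=\sum_{s,t\in A}\pi_s\pi_t\,d(s,t)$. Since $\Sp\subseteq\Wp$, we have $Q(\Sp)=\sum_t\pi_tF(\Sp,t)\ge R>0$.

Fix $A$ and $w$, and apply Lemma~\ref{lem:rayleigh} to the matrix of $d$ on $\Sp\cup\{w\}$. Take for $x$ and $y$ the restrictions of $\pi$ to $A$ and to $\Sp\setminus A$, extended by zero. Take for $u$ the unit vector at $w$. We obtain
\[
Q(A)\,R\ \le\ Q(A)\,F(\Sp,w)\ \le\ Q(\Sp)\,F(A,w).
\]
Applying $\langle\cdot\rangle$ to the outer terms and using Lemma~\ref{lem:slice} gives
\[
R\sum_{s,t}\pi_s\pi_t\,d(s,t)\,\omega_{st}\ \le\ Q(\Sp)\,L.
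\]
This is the first inequality. The second holds because $\omega_{st}\ge\beta^*(\Ch)$ for all $s,t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\beta=\beta^*(\Ch)$. By~\eqref{eq:two}, it suffices to prove $L\ge\beta R$. For negative type this is Theorem~\ref{thm:average}.

Let $\Wp$ be a normed space. We may assume $\beta>0$. As in the construction of a maximal coupling, we take a common part of each pair of rows, here scaled to have mass exactly $\beta$:
\[
m_{st}(o)=\frac{\beta}{\omega_{st}}\min\{\Ch_{s,o},\Ch_{t,o}\}.
\]
Then $m_{st}=m_{ts}$, $\sum_om_{st}(o)=\beta$, and $0\le m_{st}(o)\le\Ch_{t,o}$. For each secret $t$, define the guess
\[
v_t=\frac1\beta\Big(\sum_o\Ch_{t,o}\,w_o-(1-\beta)\,t\Big)\in\Wp.
\]
For all $s,t\in\Sp$,
\begin{align*}
\beta\,(v_t-s)={}&\sum_om_{st}(o)\,(w_o-s)\\
&+\sum_o\big(\Ch_{t,o}-m_{st}(o)\big)(w_o-t).
\end{align*}
All coefficients are non-negative, so the triangle inequality gives
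\begin{align*}
\beta\,\|v_t-s\|\le{}&\sum_o\Ch_{t,o}\,\|w_o-t\|\\
&+\sum_om_{st}(o)\big(\|w_o-s\|-\|w_o-t\|\big).
\end{align*}
Multiply by $\pi_s\pi_t$ and sum over $s,t$. The last sum is antisymmetric in $(s,t)$, so it contributes $0$. The first sum contributes $L$. The left side becomes $\beta\sum_t\pi_tF(\Sp,v_t)\ge\beta R$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:char} and Corollary~\ref{cor:perfect}}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
If non-negative weights $\mu$ satisfy~\eqref{eq:charge}, then $F(A,w)\ge\sum_e\mu_e\ind{e\subseteq A}$. Lemma~\ref{lem:slice} gives
\begin{equation}\label{eq:certificate}
L\ \ge\ \sum_{e=\{s,t\}}\mu_e\,\omega_{st}.
\end{equation}
Thus 2 implies 1.

Now assume 1, and let $h(A)=\inf_wF(A,w)$. Let $T$ be the maximum of $\sum_e\mu_e$ over all $\mu\ge0$ satisfying~\eqref{eq:charge}. This linear program is feasible and bounded. By duality there are $y_A\ge0$ with
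\[
\sum_Ay_Ah(A)=T,\qquad\sum_{A\supseteq e}y_A\ge1\quad\text{for all }e.
\]
Choose $\eta>0$ with $\eta\sum_Ay_A\le1$. Consider the channel that, on secret $s$, outputs each set $A\ni s$ with probability $\eta y_A$, and with the remaining probability outputs a separate symbol identifying $s$. All its overlaps are at least $\eta$. The identifying symbols contribute no risk, by the hypothesis on $\ell$, so its posterior risk is $\eta T$. Condition~1 gives $\eta T\ge\kappa\eta R$, which is condition~2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perfect}]
Let $G$ be perfect. Then the convex hull of the indicator vectors of its independent sets is the set of $x\ge0$ with $\sum_{s\in K}x_s\le1$ for every clique $K$~\cite{chvatal}. The largest prior mass of an independent set is $1-R$. By duality there are weights $z_K\ge0$ on the non-empty cliques with
\[
\sum_Kz_K\le1-R,\qquad\sum_{K\ni s}z_K\ge\pi_s\quad\text{for all }s.
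\]
We can make the second family of inequalities into equalities, by moving weight from cliques $K\ni s$ to $K\setminus\{s\}$ and discarding any weight on the empty set. Put
\[
\mu_e=\sum_{K\supseteq e}\frac{2z_K}{|K|}.
\]
These weights are supported on edges of $G$, and
\[
\sum_e\mu_e=\sum_Kz_K\big(|K|-1\big)=1-\sum_Kz_K\ge R.
\]
An independent set $w$ meets each clique at most once. Hence, for every $A$,
\begin{align*}
F(A,w)&=\sum_Kz_K\,\big|(K\cap A)\setminus w\big|\\
&\ge\sum_Kz_K\,\frac{|K\cap A|\big(|K\cap A|-1\big)}{|K|}
=\sum_{e\subseteq A}\mu_e.
\end{align*}
By~\eqref{eq:certificate}, $L/R$ is at least the smallest overlap along an edge. For an edge $\{s,t\}$, the prior $\pi^{st}$ has prior risk $\frac12$ and posterior risk $\frac12\omega_{st}$, so this bound is attained.

Finally, let $G$ be a cycle of odd length $n\ge5$, with the uniform prior. Then $R=(n+1)/(2n)$. Suppose $\mu\ge0$ satisfies~\eqref{eq:charge}. Taking $A$ to be a non-adjacent pair shows that $\mu$ is supported on edges. Taking $A$ to be three consecutive vertices shows that two consecutive edges have total weight at most $1/n$. Summing over the $n$ such triples gives $\sum_e\mu_e\le\frac12<R$. Theorem~\ref{thm:char} with $\kappa=1$ now provides the required channel.
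\end{proof}

\end{document}
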